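# A NEWTON PROXIMAL METHOD AND A NEARLY MATCHING DETERMINISTIC LOWER BOUND FOR COHYPOMONOTONE INCLUSION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monteiro and Svaiter bounded the complexity of a Newton proximal extragradient method for $0\in F(x)+H(x)$, where $H$ is maximal monotone and $F$ is monotone with an $L$-Lipschitz Jacobian. Their bound was recently lowered to the optimal order $(Ld_0^2/\varepsilon)^{2/5}$, where $d_0$ is the initial distance to the solution set and $\varepsilon$ is the residual tolerance. We drop the monotonicity of $F$ and assume instead that $F+H$ is $\rho$-cohypomonotone for a known, arbitrarily large $\rho$. We show that $O(1+(Ld_0^2/\varepsilon)^{2/5}+(\rho Ld_0)^2)$ evaluations of $F$ and $F'$ suffice; the work spent on the linearized subproblems is not counted. The last term is necessary, up to a polylogarithmic factor, for deterministic methods in high dimension when $\rho Ld_0$ is large and $\varepsilon$ is below $Ld_0^2$ by a polylogarithmic factor.

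**Key words.** complexity, Newton methods, proximal point, cohypomonotone operator, variational inequality, lower bounds

**AMS subject classifications.** 90C60, 90C33, 47H05, 47J20, 65H10, 65K15

## 1. Introduction

Nonlinear equations, variational inequalities, and saddle point problems are instances of the inclusion

$$0\in T(x):=F(x)+H(x), \tag{1}$$

where $F$ is smooth and $H$ is maximal monotone. A Newton proximal method approximates the resolvent $(I+\lambda T)^{-1}$ by linearizing $F$.

Suppose that $F$ is monotone and $F'$ is $L$-Lipschitz, and let $d_0$ be the distance from the starting point to $T^{-1}(0)$. Monteiro and Svaiter [12] proved that $k$ iterations of their Newton proximal extragradient method give a pointwise residual $O(Ld_0^2/k)$ and an ergodic residual $O(Ld_0^2/k^{3/2})$, both in an enlargement of $T$.

The monotone case has since been settled. Write $Q=Ld_0^2/\varepsilon$. After the bound $\tilde O(Q^{1/2})$ of Chen et al. [4], H. Zhang et al. [20] and Jiang and Yoon [9] obtained $\tilde O(Q^{2/5})$ together with lower bounds of order $Q^{2/5}$. X. Zhang et al. [21] removed the logarithmic factor for variational inequalities.

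The aim of this paper is to determine the complexity of (1) when monotonicity is weakened to *$\rho$-cohypomonotonicity*:

$$\langle v-v',y-y'\rangle\ge-\rho\|v-v'\|^2\qquad\forall\, v\in T(y),\ v'\in T(y'). \tag{2}$$

This condition comes from the theory of proximal methods [5, 8, 16]. It holds with $\rho=0$ in the setting of [12]. It also holds for every operator with a $\rho$-Lipschitz inverse, however far from monotone. Assuming that $\rho$ and $L$ are known, and writing $K=\rho Ld_0$, we prove two results.

* A pair $v\in T(y)$ with $\|v\|\le\varepsilon$ can be found with $O(1+Q^{2/5}+K^2)$ evaluations of $F$ and $F'$ (Theorem 4.4 and Corollary 4.5). Thus the optimal monotone rate persists for every $\rho$, at an additive cost independent of $\varepsilon$. The cost of solving the linearized subproblems is not counted.
* If $K$ is large and $Q\ge(\log K)^c$, every deterministic method needs at least $K^2/(\log K)^c$ evaluations in high dimension, where $c$ is an absolute constant (Theorem 5.1). Together with [9], this determines the complexity in that range up to a polylogarithmic factor in $K$.

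Earlier complexity results beyond monotonicity are of a different kind. The first-order methods in [1, 2, 10] require $\rho$ to be smaller than the reciprocal of the Lipschitz constant of $F$, or a fraction of it. The second-order methods in [11, 19] assume Minty-type conditions and have complexity of order $\varepsilon^{-1}$. For equations with $\|F'(x)^{-1}\|\le\rho$, damped Newton and modified Gauss–Newton methods reach the region of quadratic convergence in $O(1+\rho^2L\|F(x_0)\|)$ steps [14, 17]. Our hard instances are square systems of this type. They show that this classical bound is also optimal for deterministic methods in high dimension, up to a polylogarithmic factor.

The upper bound builds on the anchored extra-proximal framework of Jiang and Yoon [9], with a potential of the kind used for (2) by Lee and Kim [10]. We add a stepsize search that needs only local solutions of the linearized subproblems, and an amortized count of its trials. The lower bound uses the resisting oracle and zero-chain technique of [3, 13]. Its main new ingredient is a chain whose Jacobian is square and uniformly invertible on the whole space.

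Section 2 studies the anchored framework. Section 3 describes the Newton method, and section 4 analyzes its stepsize search. Section 5 proves the lower bound.

**Notation.** $\mathbb E$ is a finite dimensional real inner product space. $P_\Omega$ is the projection onto a closed convex set $\Omega$, and $\operatorname{Gr}T$ is the graph of $T$. Both $a\lesssim b$ and $a=O(b)$ mean that $a\le Cb$ for an absolute constant $C$.

## 2. An anchored proximal framework

In this section $T:\mathbb E\rightrightarrows\mathbb E$ is any operator that satisfies (2) and has a zero. The first subsection records a basic inequality, and the second analyzes the framework.

### 2.1. Cohypomonotone operators

**Proposition 2.1.** *Let $\lambda>2\rho$ and $(y,v),(y',v')\in\operatorname{Gr}T$. Put $z=y+\lambda v$ and $z'=y'+\lambda v'$. Then*

$$\|y-y'\|\le\|z-z'\|,\qquad \lambda\|v-v'\|\le2\|z-z'\|.$$

*Proof.* By (2), $\|z-z'\|^2\ge\|y-y'\|^2+\lambda(\lambda-2\rho)\|v-v'\|^2$. This gives the first bound, and the triangle inequality gives the second. ∎

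### 2.2. The framework

Fix $x_0\in\mathbb E$, let $d_0$ be its distance to $T^{-1}(0)$, and define

$$V(A,y,v)=A\langle v,y-x_0\rangle+\left(\rho A+\tfrac12A^2\right)\|v\|^2.$$

**Anchored framework:**

(0) Let $A_0>0$ and $(y_0,v_0)\in\operatorname{Gr}T$ satisfy $V(A_0,y_0,v_0)\le0$. Put $g_0=A_0v_0$ and $k=1$.

(1) Choose $a_k>0$ and set

$$A_k=A_{k-1}+a_k,\quad \lambda_k=a_k+2\rho,\quad z_k=x_0+\frac{A_{k-1}}{A_k}(y_{k-1}+2\rho v_{k-1}-x_0). \tag{3}$$

(2) Find $(y_k,v_k)\in\operatorname{Gr}T$ such that $g_k:=A_kv_k$ and $e_k:=(A_k/\lambda_k)(y_k+\lambda_kv_k-z_k)$ satisfy

$$\|e_k\|\le\tfrac14\|g_k-g_{k-1}\|. \tag{4}$$

Increase $k$ by one and return to step 1.

**end**

We make two remarks. First, for $\rho=0$ this is the framework of [9], apart from the initialization. Second, the vectors $q_k:=y_k+2\rho v_k-x_0$ satisfy

$$A_kq_k=A_{k-1}q_{k-1}-a_kg_k+\lambda_ke_k. \tag{5}$$

**Theorem 2.2.** *For every $k\ge0$,*

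$$\|v_k\|\le\frac{2d_0}{A_k},\qquad \sum_{i=1}^k\frac{\lambda_i}{a_i}\|g_i-g_{i-1}\|^2\le2d_0^2. \tag{6}$$

*Proof.* Drop the index $k-1$, replace the index $k$ by $+$, and write $a,\lambda,e$ for $a_k,\lambda_k,e_k$. Put $\bar e=\lambda e/a$. By (5),

$$q_+-q=-\frac aA(q_++g_+-\bar e)=-\frac a{A_+}(q+g_+-\bar e).$$

Pair the first expression with $v_+$ and the second with $v$. With $U=\langle g,q\rangle+\|g\|^2/2$, this yields

$$\frac{AA_+}a\langle v_+-v,q_+-q\rangle=U-U_+-\tfrac12\|g_+-g\|^2+\langle g_+-g,\bar e\rangle.$$

By (2), the left-hand side is at least

$$\frac{\rho AA_+}a\|v_+-v\|^2=\frac\rho a\|g_+-g\|^2-\rho\left(A_+\|v_+\|^2-A\|v\|^2\right).$$

Since $V=U-\rho A\|v\|^2$, condition (4) gives

$$V-V_+\ge\frac\lambda a\left(\tfrac12\|g_+-g\|^2-\langle g_+-g,e\rangle\right)\ge\frac\lambda{4a}\|g_+-g\|^2.$$

Hence $V_k:=V(A_k,y_k,v_k)\le0$. Applying (2) to $(y_k,v_k)$ and the zeros of $T$ gives $V_k\ge\|g_k\|^2/2-d_0\|g_k\|\ge-d_0^2/2$. Both bounds follow. ∎

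## 3. An inexact anchored Newton method

We now consider (1), assumed solvable, under the following conditions:

(A.1) $H$ is maximal monotone;

(A.2) $F$ is differentiable on a closed convex set $\Omega\supseteq\operatorname{Dom}H$, and $F'$ is $L$-Lipschitz on $\Omega$, with $L>0$;

(A.3) $T=F+H$ satisfies (2).

These are the assumptions of [12], with (A.3) in place of the monotonicity of $F$. For $p\in\Omega$, put $F_p(y)=F(p)+F'(p)(y-p)$ and $T_p=F_p+H$. Then

$$\|F(y)-F_p(y)\|\le\tfrac L2\|y-p\|^2\qquad\forall y\in\Omega. \tag{7}$$

**Lemma 3.1.** *For $\lambda>2\rho$, the resolvent $J_\lambda=(I+\lambda T)^{-1}$ is nonexpansive and defined on all of $\mathbb E$.*

*Proof.* By Minty's theorem, $\operatorname{Gr}H$ is closed and homeomorphic to $\mathbb E$. The same holds for $\operatorname{Gr}T$, because $F$ is continuous on $\Omega$. By Proposition 2.1, $(y,v)\mapsto y+\lambda v$ is a bi-Lipschitz injection of $\operatorname{Gr}T$ into $\mathbb E$. Its image is therefore closed, and it is open by invariance of domain. Hence the image is $\mathbb E$. Nonexpansiveness follows from Proposition 2.1. ∎

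The operator $T_p$ need not satisfy (2), so we ask only for local solutions of the linearized problem.

**Newton black-box.** Given $p\in\Omega$, $\lambda>2\rho$, and $z\in\mathbb E$, it seeks $(y,u)$ with

$$u\in T_p(y),\qquad\|y+\lambda u-z\|\le\tfrac1{24}\|y-p\|,\qquad\lambda L\|y-p\|\le\tfrac12. \tag{8}$$

It returns $y$ and $v:=u+F(y)-F_p(y)\in T(y)$. It may report failure only if $z\in y+\lambda T_p(y)$ has no solution with $\lambda L\|y-p\|\le1/4$.

A call evaluates $F'$ once and $F$ at most twice. If $F$ is monotone, or if $H=0$ and $\Omega=\mathbb E$, then $T_p$ does satisfy (2). By Proposition 2.1, it then suffices to compute any pair meeting the first two conditions in (8) and to test the third. For $H=0$ this is one approximate linear solve.

The next lemma is a perturbation argument in the spirit of Robinson [18].

**Lemma 3.2.** *If $\delta:=\|p-J_\lambda(z)\|\le1/(24\lambda L)$, the black-box returns a pair with $\|y+\lambda v-z\|\le\delta/6$.*

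*Proof.* Consider the continuous map $y\mapsto J_\lambda(z+\lambda[F(y)-F_p(y)])$ on $\{y\in\Omega:\|y-p\|\le2\delta\}$. Its values lie in $\Omega$ and, by (7), within $\delta+2\lambda L\delta^2\le2\delta$ of $p$. Brouwer's theorem gives a fixed point. This point solves $z\in y+\lambda T_p(y)$ with $\lambda L\|y-p\|\le1/12$, so the black-box succeeds.

For its output, put $\tau=\|y-p\|$ and $r=y+\lambda v-z$. By (7) and (8),

$$\|r\|\le\tau/24+\lambda L\tau^2/2\le\tau/2.$$

Since $y=J_\lambda(z+r)$, we have $\tau\le\delta+\|r\|$, and so $\tau\le2\delta$. Therefore $\|r\|\le\delta/12+2\lambda L\delta^2\le\delta/6$. ∎

The method below uses a procedure Advance$(a)$, given in section 4, which performs iterations of the framework whose stepsizes add up to $a$.

**Inexact anchored Newton method:**

(0) Let $x_0\in\operatorname{Dom}H$, $\hat v\in T(x_0)$, and $\varepsilon>0$ be given. If $\|\hat v\|\le\varepsilon$, **stop**. Otherwise set $A_0=\rho+(L\|\hat v\|)^{-1/2}$, $\lambda=A_0+2\rho$, and $(y,v)=(x_0,\hat v)$.

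(1) If $\|v\|\le\varepsilon$, **stop**. Put $w=y+\lambda v-x_0$. If $2\|w\|\le\lambda\|v\|$, set $(y_0,v_0)=(y,v)$ and $k=0$, and go to step 2. Otherwise call the black-box with

$$p=y,\qquad z=y+\lambda v-tw,\qquad t=\min\{1,\,1/(24\lambda L\|w\|)\},$$

replace $(y,v)$ by its output, and repeat step 1.

(2) If $\|v_k\|\le\varepsilon$, **stop**. Otherwise run Advance$(A_k)$ and repeat step 2.

**end**

Step 1 is a damped Newton method, as in [17].

**Lemma 3.3.** *Step 1 makes $O(\rho^2L\|\hat v\|+\log(2+\|\hat v\|/\varepsilon))$ calls, none of which fails. If step 2 is reached, then $V(A_0,y_0,v_0)\le0$.*

*Proof.* Since $y=J_\lambda(y+\lambda v)$, Lemma 3.2 applies with $\delta\le t\|w\|$. Each call thus reduces $\|w\|$ by at least $\frac56\min\{\|w\|,1/(24\lambda L)\}$. Initially $\|w\|=\lambda\|\hat v\|$. Hence $O(1+\lambda^2L\|\hat v\|)=O(1+\rho^2L\|\hat v\|)$ calls have $t<1$, and every other call divides $\|w\|$ by at least 6. One of the two exit tests holds once $\|w\|\le\lambda\varepsilon/2$. Finally, $V(A_0,y,v)=A_0(\langle v,w\rangle-\lambda\|v\|^2/2)$, which proves the last claim. ∎

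## 4. Search procedure for the stepsize

The procedure tries a stepsize and, upon rejection, covers the same interval in two halves.

**Procedure Advance$(a)$:**

(1) Form $A_{k+1},\lambda_{k+1},z_{k+1}$ by (3) with $a_{k+1}=a$. Call the black-box with $\lambda_{k+1}$, $z_{k+1}$, and

$$p=P_\Omega\left(z_{k+1}-\lambda_{k+1}g_k/A_{k+1}\right).$$

(2) If it returns a pair satisfying (4), accept that pair as $(y_{k+1},v_{k+1})$ and increase $k$ by one. Otherwise discard the trial and run Advance$(a/2)$ twice in succession.

**end**

Subsection 4.1 relates rejected trials to accepted steps. Subsection 4.2 counts the trials.

### 4.1. Preliminary results

Consider a trial with stepsize $a$ and data $A_+,\lambda,z$. Define

$$\bar y=J_\lambda(z),\qquad\bar v=(z-\bar y)/\lambda,\qquad\bar g=A_+\bar v,\qquad\Delta=\|\bar g-g_k\|.$$

**Lemma 4.1.** *The trial is accepted if $24L\lambda^2\Delta\le A_+$. Moreover, Advance terminates.*

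*Proof.* Since $\bar y=z-\lambda\bar g/A_+\in\Omega$, we have $\|p-\bar y\|\le\lambda\Delta/A_+$. Lemma 3.2 gives $\|e_{k+1}\|\le\Delta/6$. Proposition 2.1 gives $\|g_{k+1}-\bar g\|\le2\|e_{k+1}\|\le\Delta/3$. Thus $\|g_{k+1}-g_k\|\ge2\Delta/3$, and (4) holds.

The exact pair $(\bar y,\bar v)$ is itself a valid step of the framework, so (6) gives $\Delta^2\le2ad_0^2/\lambda$. Hence $\lambda^2\Delta\to0$ as $a\to0$, uniformly in $k$. Since $A_+\ge A_0$, the recursion has bounded depth. ∎

Call a rejected trial *terminal* if both of its halves are accepted.

**Lemma 4.2.** *For a terminal trial, $\Delta^2\le9\left(\|g_{k+1}-g_k\|^2+\|g_{k+2}-g_{k+1}\|^2\right)$.*

*Proof.* Add (5) for the two half steps, and subtract (5) for the exact full step. The result is

$$A_+\left[y_{k+2}-\bar y+\lambda(v_{k+2}-\bar v)\right]=\tfrac a2(g_{k+2}-g_{k+1})+\left(\tfrac a2+2\rho\right)(e_{k+1}+e_{k+2}).$$

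Let $s_i=\|g_{k+i}-g_{k+i-1}\|$. Proposition 2.1 and (4) give $\|g_{k+2}-\bar g\|\le s_2+(s_1+s_2)/2$. Hence $\Delta\le\frac32s_1+\frac52s_2\le3(s_1^2+s_2^2)^{1/2}$. ∎

### 4.2. The number of black-box calls

**Lemma 4.3.** *An execution of step 2 of the method that starts with $A_k=A$ makes*

$$O\left(1+(LAd_0)^{2/5}+\rho Ld_0\sqrt{\rho/A}\right)$$

*black-box calls.*

*Proof.* The trials form a binary tree of dyadic subintervals of $[A,2A]$. If $N$ are accepted, then $N-1$ are rejected. Assume $N\ge2$.

By Lemmas 4.1 and 4.2, the two halves of a terminal trial of length $a$ contribute at least $A^2/[72^2L^2a(a+2\rho)^3]$ to the sum in (6). Distinct terminal trials have distinct halves, so

$$\sum_{\text{terminal}}\frac1{a(a+2\rho)^3}\lesssim\frac{L^2d_0^2}{A^2}. \tag{9}$$

Call a trial *short* if its length is less than $\bar a:=8A/N$. Fewer than $2A/\bar a=N/4$ trials are not short, so at least $N/4$ rejected trials are short. Each of these contains a short terminal trial, possibly itself. A short terminal trial of length $a$ lies in at most $\bar a/a$ short trials. By (9),

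$$\frac N4\le\sum_{\text{short terminal}}\frac{\bar a}a\lesssim\bar a(\bar a+2\rho)^3\frac{L^2d_0^2}{A^2}\lesssim\frac{(LAd_0)^2}{N^4}+\frac{\rho^3L^2d_0^2}{AN}.$$

Thus $N^5\lesssim(LAd_0)^2$ or $N^2\lesssim\rho^3L^2d_0^2/A$. ∎

**Theorem 4.4.** *Suppose that (1) is solvable and (A.1)–(A.3) hold. The inexact anchored Newton method finds $v\in(F+H)(y)$ with $\|v\|\le\varepsilon$ in*

$$O\left(\Big(\frac{Ld_0^2}\varepsilon\Big)^{2/5}+\rho Ld_0+\rho^2L\|\hat v\|+\log\Big(2+\frac{\|\hat v\|}\varepsilon\Big)\right)$$

*Newton black-box calls. It uses $L$ and $\rho$, but not $d_0$.*

*Proof.* By Theorem 2.2, step 2 runs Advance only from values $A=2^iA_0<2d_0/\varepsilon$. Since $A_0\ge\rho$, the last two terms in Lemma 4.3 have geometric sums of order $Q^{2/5}$ and $\rho Ld_0$. Since $d_0/(\varepsilon A_0)\le(Q\|\hat v\|/\varepsilon)^{1/2}$, the number of executions is $O(\log(2+Q)+\log(2+\|\hat v\|/\varepsilon))$. Adding the count of Lemma 3.3 completes the proof. ∎

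A preliminary step modeled on [14] removes the dependence on $\hat v$.

**Corollary 4.5.** *Under the same assumptions, and from any $x_0\in\mathbb E$, such a pair can be found with*

$$O\left(1+(Ld_0^2/\varepsilon)^{2/5}+(\rho Ld_0)^2\right)$$

*evaluations of $F$ and $F'$.*

*Proof.* Put $p=P_\Omega(x_0)$ and minimize $\|u\|+\frac L2\|y-p\|^2$ over the closed set $\operatorname{Gr}T_p$. This requires only $F(p)$ and $F'(p)$. Let $x^*$ be a solution nearest to $x_0$. The pair $(x^*,F_p(x^*)-F(x^*))$ is feasible, with value at most $Ld_0^2$.

A minimizer $(y,u)$ therefore satisfies $\|y-x^*\|\le3d_0$. By (7), the vector $\hat v=u+F(y)-F_p(y)\in T(y)$ has norm at most $Ld_0^2$. Apply Theorem 4.4 with starting pair $(y,\hat v)$. ∎

## 5. A lower complexity bound

In this section $H=0$ and $x_0=0$. A deterministic method chooses each query point $z$, and finally its output, as an arbitrary function of the earlier answers $(F(z),F'(z))$.

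**Theorem 5.1.** *There are absolute constants $c$ and $K_0$ with the following property. Let $\rho,L,D>0$ satisfy $K:=\rho LD\ge K_0$. There is a dimension $d=O(K^2)$ such that, for every deterministic method making at most $K^2/(\log K)^c$ queries, some bijection $F:\mathbb R^d\to\mathbb R^d$ satisfies:*

(a) *$F'$ is $L$-Lipschitz and $F^{-1}$ is $\rho$-Lipschitz, so that (2) holds;*

(b) *the zero of $F$ has norm at most $D$, and $\|F(0)\|\le LD^2$;*

(c) *the output $z$ has $\|F(z)\|\ge\frac12\|F(0)\|>LD^2/(\log K)^c$.*

We construct the hard map in subsection 5.1, estimate its derivatives in subsections 5.2 and 5.3, and prove the theorem in subsection 5.4. The symbols introduced below are unrelated to those of sections 2–4.

### 5.1. The hard map

Fix an integer $n\ge25$ and put

$$\ell=\log n,\qquad\eta=c_0\ell^{-4},\qquad\kappa=(\ell/\eta)^{1/2}.$$

The absolute constant $c_0\in(0,1/8]$ is chosen in Proposition 5.4. Constants hidden by $\lesssim$ do not depend on it.

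Let $\zeta(t)=n\zeta_1(t/n)$, where $\zeta_1$ is a fixed smooth, concave, nondecreasing function that equals $t$ for $t\le1$ and is constant for $t\ge2$. Then $0\le\zeta'\le1$, $|\zeta''|\lesssim1/n$, and $\zeta(t)\le\min\{t,2n\}$. Also $\zeta(t)\ge t/2$ on $[0,2n]$.

For $m\in\mathbb R$ and $w\ge1$, put $r=\sqrt{m^2+w^2}$ and $W(m,w)=2(r-w)$. Then

$$W_m=\frac{2m}r,\quad W_w=\frac{2w}r-2,\quad W_{mm}=\frac{2w^2}{r^3},\quad W_{mw}=-\frac{2mw}{r^3},\quad W_{ww}=\frac{2m^2}{r^3}.$$

The first derivatives are bounded in modulus by $2$, and the second derivatives by $2/w$. With $r'=\sqrt{m'^2+w^2}$, define

$$\chi(m,m',w)=\int_0^1W_m((1-s)m+sm',w)\,ds=\frac{2(m+m')}{r+r'}.$$

As in energy-conserving integrators [6], this divided difference will give an exact energy identity.

Given $x=(x_0,\dots,x_n)$, set $m_0=x_0$, $w_0=1$, $a_0=W(x_0,1)$, and $b_0=0$. For $j=1,\dots,n$, define

$$\begin{gathered}
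a_j=a_{j-1}+x_j^2,\qquad w_j=1+\eta\zeta(a_j),\\
m_j-m_{j-1}+\chi_j=2x_j,\qquad\text{where }\chi_j=\chi(m_{j-1},m_j,w_j),\\
v_j=x_j-\chi_j,\qquad b_j=b_{j-1}+v_j^2,\qquad\omega_j=\sqrt{w_j+\zeta(b_j)}.
\end{gathered} \tag{10}$$

The middle equation determines $m_j$ uniquely and smoothly, because its left-hand side has derivative at least 1 in $m_j$. The hard map is

$$G(x)=(-\omega_1v_1,\ \dots,\ -\omega_nv_n,\ m_n-n),$$

with components numbered $0,\dots,n$.

The idea is that $m_j$ is carried along the chain and must reach $n$, while it can grow by at most 2 at a stage with $v_j=0$. The widths $w_j$ keep $G''$ small, and the weights $\omega_j$ keep $(G')^{-1}$ small.

We have $x_j+v_j=m_j-m_{j-1}$ and $x_j-v_j=\chi_j$. Hence $x_j^2-v_j^2=W(m_j,w_j)-W(m_{j-1},w_j)$, and summation gives

$$a_j=b_j+W(m_j,w_j)+\sum_{i=1}^j\left[W(m_{i-1},w_{i-1})-W(m_{i-1},w_i)\right]. \tag{11}$$

Since $1=w_0\le w_1\le\dots\le w_n\le n$ and $W_w\le0$, it follows that $b_j\le a_j$.

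### 5.2. Preliminary results

Fix $x$. Let $\alpha_j,\beta_j,\gamma_j$ be the three partial derivatives of $\chi$ at $(m_{j-1},m_j,w_j)$, and put $t_j=(\alpha_j+\beta_j)/2$. Then $0<\alpha_j,\beta_j,t_j\le1/w_j$. Let $q_j$ be the maximum of $m^2/(m^2+w_j^2)$ over $m$ between $m_{j-1}$ and $m_j$. Let $J=\{j\ge1:a_j<2n\}$, an initial segment of the indices. Finally, write $\|f\|_w^2=\sum_{j\ge1}w_jf_j^2$.

**Lemma 5.2.** *We have*

$$\sum_{j\in J}\frac{x_j^2+v_j^2}{w_j}\lesssim\kappa^2,\qquad\sum_{j:\,b_j<2n}\frac{v_j^2}{\omega_j^2}\lesssim\ell,\qquad\sum_{j=1}^n\frac{q_j}{w_j}\lesssim\kappa^2, \tag{12}$$

$$\frac1{w_j}\le t_j+\frac{3q_j}{2w_j},\qquad\gamma_j^2\le\frac{4t_jq_j}{w_j}. \tag{13}$$

*Proof.* On $J$ we have $w_j\ge1+\eta a_j/2\ge1+\eta b_j/2$. The first sum is therefore at most $2\int_0^{2n}(1+\eta t/2)^{-1}dt\lesssim\kappa^2$. Likewise, the second is at most $\int_0^{2n}(1+t/2)^{-1}dt$.

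For $m$ between $m_{j-1}$ and $m_j$, we have $|W_m(m,w_j)|\le|\chi_j|+2|m_j-m_{j-1}|$. Thus $q_j\lesssim x_j^2+v_j^2$, which bounds the third sum over $J$. Each remaining term is at most $1/(\eta n)$.

On the same segment,

$$W_{mm}=\frac2{w_j}\Big(1-\frac{m^2}{r^2}\Big)^{3/2}\ge\frac{2-3q_j}{w_j},\qquad W_{mw}^2\le\frac{2q_j}{w_j}W_{mm}.$$

The averages of $W_{mm}$ and $W_{mw}$ over the segment are $2t_j$ and $\gamma_j$, which gives (13). ∎

The next lemma shows that the linearized recursion is stable in both directions.

**Lemma 5.3.** *Fix $k\le n$ and a sign. Suppose that*

$$y_j-y_{j-1}\pm\xi_j=f_j,\qquad\xi_j=\alpha_jy_{j-1}+\beta_jy_j+\gamma_jz_j\qquad(1\le j\le k).$$

*Put $p_j=(y_{j-1}^2+y_j^2)^{1/2}$. Let $y_*=y_0$ for the plus sign and $y_*=y_k$ for the minus sign. Then, with all indices at most $k$,*

$$\max_j|y_j|+\|\xi\|_w+\frac1\kappa\Big(\sum_j\frac{p_j^2}{w_j}\Big)^{1/2}\lesssim|y_*|+\kappa\Big(\|f\|_w+\max_j|z_j|\Big).$$

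*Proof.* For the plus sign, $(1+\beta_j)y_j=(1-\alpha_j)y_{j-1}+f_j-\gamma_jz_j$. Hence $|y_j|\le(1-t_j)|y_{j-1}|+|f_j|+|\gamma_jz_j|$. Multiplying by $2|y_j|$ gives

$$y_j^2-y_{j-1}^2+t_jp_j^2\le2(|f_j|+|\gamma_jz_j|)p_j.$$

For the minus sign, the same inequality holds with $y_j$ and $y_{j-1}$ exchanged. In either case,

$$M^2:=\max_jy_j^2+\sum_jt_jp_j^2\le2y_*^2+4\sum_j(|f_j|+|\gamma_jz_j|)p_j.$$

By (12) and (13), $\sum p_j^2/w_j\lesssim\kappa^2M^2$ and $\sum|\gamma_j|p_j\lesssim\kappa M$. The Cauchy–Schwarz inequality now yields $M\lesssim|y_*|+\kappa(\|f\|_w+\max|z_j|)$. Finally, $w_j\xi_j^2\lesssim t_jp_j^2+q_jz_j^2/w_j$, which bounds $\|\xi\|_w$. ∎

### 5.3. Bounds on the derivatives

Dots denote derivatives at $x$ along a line with direction $h$.

**Proposition 5.4.** *If $c_0$ is a sufficiently small absolute constant, then $\|h\|\lesssim\kappa\|G'(x)h\|$ for all $x$ and $h$.*

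*Proof.* Put $E=|\dot m_n|+\|\dot v\|_w$ and $Z=\max_j|\dot w_j|$. Apply Lemma 5.3 to $\dot m_j-\dot m_{j-1}-\dot\chi_j=2\dot v_j$. Since $h_0=\dot m_0$ and $h_j=\dot v_j+\dot\chi_j$ for $j\ge1$, we obtain

$$|h_0|+\|h\|_w+\max_j|\dot m_j|\lesssim\kappa(E+Z). \tag{14}$$

We first show that $Z$ is small compared with $E$. By (12) and (14),

$$S:=|\dot a_0|+2\sum_{j\in J}|x_jh_j|\lesssim\kappa^2(E+Z).$$

We have $\dot w_0=0$ and $\dot w_j=\eta\zeta'(a_j)\dot a_j$ for $j\ge1$. The factors $\zeta'(a_j)\in[0,1]$ are nonincreasing in $j$ and vanish outside $J$. Therefore

$$\sum_j|\dot w_j-\dot w_{j-1}|\le2\eta S\lesssim\ell(E+Z). \tag{15}$$

Now differentiate (11) for $j\in J$. By (12), $|\dot b_j|\lesssim\kappa E$. The derivative of $W(m_j,w_j)$ has modulus at most $2(|\dot m_j|+Z)$. By the bounds on the derivatives of $W$, the derivative of the $i$th bracket has modulus at most

$$2\log\frac{w_i}{w_{i-1}}\,\left(|\dot m_{i-1}|+|\dot w_{i-1}|\right)+2|\dot w_i-\dot w_{i-1}|.$$

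The logarithms add up to at most $\ell$. Thus (14) and (15) give $|\dot a_j|\lesssim\ell\kappa(E+Z)$ on $J$, and so $Z\lesssim\eta\ell\kappa(E+Z)$. Since $\eta\ell\kappa=\sqrt{c_0/\ell}$, a small $c_0$ gives

$$Z\lesssim\sqrt{c_0/\ell}\;E. \tag{16}$$

It remains to bound $E$. Let $\varphi_j$ be the derivative of $\omega_jv_j$, and let $\omega\dot v$ denote the vector with entries $\omega_j\dot v_j$. Then

$$\langle\varphi,\omega\dot v\rangle=\|\omega\dot v\|^2+\frac12\sum_{j\in J}v_j\dot v_j\dot w_j+\frac14\sum_j\zeta'(b_j)(\dot b_j-\dot b_{j-1})\dot b_j.$$

The last sum is at least $\frac12\sum_j\zeta'(b_j)(\dot b_j^2-\dot b_{j-1}^2)$. This is nonnegative by summation by parts, because $\dot b_0=0$ and $\zeta'(b_j)$ is nonnegative and nonincreasing.

By (12) and (16), the middle sum has modulus $O(Z\sqrt\ell\,\|\omega\dot v\|)=O(\sqrt{c_0}\,E\|\omega\dot v\|)$. Hence

$$\|\dot v\|_w\le\|\omega\dot v\|\le\|\varphi\|+O(\sqrt{c_0}\,E).$$

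For small $c_0$, this implies $E\lesssim|\dot m_n|+\|\varphi\|\lesssim\|G'(x)h\|$. The claim follows from (14) and (16). ∎

We now fix $c_0$. The notation $a\prec b$ means that $a\le\ell^Cb$ for an absolute constant $C$.

**Proposition 5.5.** *$G'$ is Lipschitz with a constant $\prec1$.*

*Proof.* By polarization, it suffices to prove $\|\ddot G\|\prec1$ when $\|h\|=1$. Since $W_m(x_0,1)^2\le4a_0$, we have $|\dot a_j|\le2\sqrt{a_j}$ and $|\ddot a_j|\le2$. Hence $|\dot w_j|\lesssim\sqrt{w_j}$ and $|\ddot w_j|\lesssim1$.

*First derivatives.* Apply Lemma 5.3 to $\dot m_j-\dot m_{j-1}+\dot\chi_j=2h_j$ for $j\le k$. With $p_j^2=\dot m_{j-1}^2+\dot m_j^2$, it gives, for every $k$,

$$p_k^2+\sum_{j\le k}w_j\dot\chi_j^2+\sum_{j\le k}\frac{p_j^2}{w_j}\prec w_k.$$

Split the indices into $O(\ell)$ groups according to $2^i\le w_j<2^{i+1}$, and use this bound at the last index of each group. We obtain

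$$\|\dot v\|\le1+\|\dot\chi\|\prec1,\qquad\sum_jp_j^2/w_j^2\prec1. \tag{17}$$

*Second derivatives.* Write $\ddot\chi_j=\xi_j+R_j$, where $\xi_j=\alpha_j\ddot m_{j-1}+\beta_j\ddot m_j+\gamma_j\ddot w_j$. On the segment between $m_{j-1}$ and $m_j$, direct differentiation gives

$$|W_{mmm}|+|W_{mww}|\lesssim\sqrt{q_j}/w_j^2,\qquad|W_{mmw}|\lesssim1/w_j^2.$$

Consequently,

$$|R_j|\lesssim\frac{\sqrt{q_j}\,(p_j^2+\dot w_j^2)+p_j|\dot w_j|}{w_j^2}\prec\frac{\sqrt{q_j}}{w_j}+\frac{p_j}{w_j^{3/2}}.$$

By (12) and (17), $\|R\|_w\prec1$. Apply Lemma 5.3 to $\ddot m_j-\ddot m_{j-1}+\xi_j=-R_j$, with $\ddot m_0=0$. Since $\ddot v=-\ddot\chi$ and $\omega_j^2\le w_j+\zeta(a_j)\prec w_j$, it gives

$$|\ddot m_n|+\|\omega\ddot v\|\prec1. \tag{18}$$

*The weights.* If $b_j\ge2n$, then also $a_j\ge2n$, and $\dot\omega_j=\ddot\omega_j=0$. If $b_j<2n$, then (12), (17), and (18) give $|\dot b_j|\prec\sqrt{b_j}$ and

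$$|\ddot b_j|\le2\|\dot v\|^2+2\Big(\sum_{i\le j}v_i^2/\omega_i^2\Big)^{1/2}\|\omega\ddot v\|\prec1.$$

Differentiating $\omega_j^2=w_j+\zeta(b_j)$ now gives $|\dot\omega_j|\prec1$ and $|\ddot\omega_j|\prec1/\omega_j$. The vectors $\omega\ddot v$, $\dot\omega\dot v$, and $\ddot\omega v$ therefore have norm $\prec1$, by (18), (17), and (12), respectively. ∎

### 5.4. Proof of the lower bound

We use Hadamard's theorem [7], [15, 5.3.10]: a $C^1$ map of $\mathbb R^d$ into itself whose Jacobians have uniformly bounded inverses is a homeomorphism onto $\mathbb R^d$. Together with the two propositions, it gives an absolute constant $c_1>0$ such that $G'$ and $G^{-1}$ are both Lipschitz with constant $M:=\ell^{c_1}$. Also, $\|G(0)\|=n$.

**Lemma 5.6.** *The following statements hold.*

(a) *The zero of $G$ has norm at most $\sqrt{8n}$.*

(b) *If $x_0=\dots=x_k=0$, then $G(x)-x$ is supported on the indices $k,\dots,n$, and $G'(x)-I$ is supported on the corresponding square block.*

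(c) *If, in addition, $n-k\le n/25$, then $\|G(x)\|\ge n/2$.*

*Proof.* (a) At the zero, $v=0$ and $m_n=n$. Thus $x_j=\chi_j=m_j-m_{j-1}$ and $|x_j|\le2$ for $j\ge1$. If $m_j>0$, the formula for $\chi$ gives $(1-\theta)m_j=(1+\theta)m_{j-1}$ with $\theta=2/(r+r')\in(0,1)$. Hence $0<m_0<\dots<m_n$, and $a_j\le2m_0+2(m_j-m_0)=2m_j$.

Suppose that $m_0\ge2$. Then $m_j\le2m_{j-1}$, so $w_j\le1+4\eta m_{j-1}\le m_{j-1}$. This gives $\chi_j\ge\sqrt2$ for all $j$, which contradicts $m_n=n$. Thus $|x_0|<2$ and $\|x\|^2\le4(n+1)\le8n$.

(b) For $1\le j\le k$ we have $m_j=v_j=\gamma_j=0$ and $w_j=\omega_j=\alpha_j=\beta_j=1$. Hence $\dot m_j=h_j$ and $\dot v_j=-h_{j-1}$. The components $0,\dots,k-1$ of $G$ therefore agree with those of the identity to first order. The other components depend on $x_0,\dots,x_k$ only through $(m_k,a_k,b_k)$, whose derivative is $(h_k,0,0)$.

(c) If $b_n\le n$, then

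$$m_n=\sum_{j>k}(\chi_j+2v_j)\le2(n-k)+2\sqrt{(n-k)n}<n/2,$$

so the last component of $G$ has modulus above $n/2$. If $b_n>n$, then

$$\|G(x)\|^2\ge\sum_j\zeta(b_j)(b_j-b_{j-1})\ge\int_0^n\zeta(t)\,dt=n^2/2.\qquad∎$$

*Proof of Theorem 5.1.* Let $d=2n+2$ and $N=\lfloor n/25\rfloor$. For a matrix $U$ with orthonormal columns $u_0,\dots,u_n\in\mathbb R^d$, put

$$G_U(z)=UG(U^\top z)+(I-UU^\top)z.$$

Both $G_U'$ and $G_U^{-1}$ are $M$-Lipschitz.

Consider a method with queries $z_1,\dots,z_N$ and output $z_{N+1}$. When $z_i$ is announced, choose $u_{n+1-i}$ orthogonal to $z_1,\dots,z_i$ and to the columns already chosen. At the end, choose the remaining columns orthogonal to all these vectors. The dimension allows these choices.

Then $z_i\perp u_0,\dots,u_{n+1-i}$. By Lemma 5.6(b), the answer at $z_i$ depends only on the columns chosen so far, so all answers agree with the final $G_U$. By Lemma 5.6(c), $\|G_U(z_{N+1})\|\ge n/2=\|G_U(0)\|/2$.

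It remains to rescale. Take

$$n=\left\lfloor\frac{K^2}{8(2\log K)^{4c_1}}\right\rfloor,\qquad s=\frac D{\sqrt{8n}},\qquad F(z)=\frac{Ls^2}M\,G_U(z/s).$$

For large $K$ we have $n\ge25$ and $M\le(2\log K)^{c_1}$. The Jacobian of $F$ is $L$-Lipschitz, its zero has norm at most $D$, and $\|F(0)\|=LD^2/(8M)$. The Lipschitz constant of $F^{-1}$ is at most $M^2\sqrt{8n}/(LD)\le\rho$. A method for $F$ is a method for $G_U$ after a known change of scale. The theorem follows with $c=4c_1+1$ and $K_0$ large enough. ∎

Jiang and Yoon [9] proved that deterministic methods need $\Omega((LD^2/\varepsilon)^{2/5})$ queries on monotone equations with an $L$-Lipschitz Jacobian and $d_0\le D$, when the dimension is unrestricted. These equations satisfy (2) for every $\rho$. Combining their bound with Corollary 4.5 and Theorem 5.1 gives the following result.

**Corollary 5.7.** *Let $K=\rho LD$ be sufficiently large, and let $Q=LD^2/\varepsilon\ge(\log K)^c$. Consider all solvable problems, in all dimensions, that satisfy (A.1)–(A.3) and $d_0\le D$. The least worst-case number $\mathcal N$ of queries with which a deterministic method reaches residual $\varepsilon$ satisfies*

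$$Q^{2/5}+\frac{K^2}{(\log K)^c}\ \lesssim\ \mathcal N\ \lesssim\ Q^{2/5}+K^2.$$

## 6. Final remarks

The instances of Theorem 5.1 have $\rho^2L\|F(0)\|\le K^2$. Hence the term $\rho^2L\|\hat v\|$ in Theorem 4.4 cannot be replaced by a smaller power of that quantity, even if the goal is only to halve the residual.

Our upper bounds count evaluations and black-box calls. When $H\ne0$ and $F$ is not monotone, the black-box may have to solve a nonmonotone linearized inclusion locally. The preliminary problem in Corollary 4.5 is convex when $H=0$, but need not be convex in general. Criterion (8) allows a relative residual, but not the enlargement of $H$ permitted in [12].

We have not proved a lower bound of order $K^2$ for randomized methods, nor determined whether the logarithmic factor in Corollary 5.7 can be removed.

## References

[1] A. Alacaoglu, D. Kim, and S. J. Wright, *Revisiting inexact fixed-point iterations for min-max problems: Stochasticity and structured nonconvexity*, in Proc. ICML, 2024.

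[2] Y. Cai, A. Oikonomou, and W. Zheng, *Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion*, in Proc. ICML, 2024.

[3] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program., 184 (2020), pp. 71–120.

[4] L. Chen, X. Zhang, H. Wang, C. Liu, Y. Chen, and J. Zhang, *Halpern iteration accelerates solving high-order monotone variational inequalities*, arXiv:2608.08463, 2026.

[5] P. L. Combettes and T. Pennanen, *Proximal methods for cohypomonotone operators*, SIAM J. Control Optim., 43 (2004), pp. 731–742.

[6] O. Gonzalez, *Time integration and discrete Hamiltonian systems*, J. Nonlinear Sci., 6 (1996), pp. 449–467.

[7] J. Hadamard, *Sur les transformations ponctuelles*, Bull. Soc. Math. France, 34 (1906), pp. 71–84.

[8] A. N. Iusem, T. Pennanen, and B. F. Svaiter, *Inexact variants of the proximal point algorithm without monotonicity*, SIAM J. Optim., 13 (2003), pp. 1080–1097.

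[9] R. Jiang and T. Yoon, *Anchored extra-proximal methods: Optimal higher-order methods for monotone inclusion problems*, arXiv:2609.30212, 2026.

[10] S. Lee and D. Kim, *Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems*, in Proc. NeurIPS, 2021.

[11] T. Lin and M. I. Jordan, *Perseus: A simple and optimal high-order method for variational inequalities*, Math. Program., 209 (2025).

[12] R. D. C. Monteiro and B. F. Svaiter, *Iteration-complexity of a Newton proximal extragradient method for monotone variational inequalities and inclusion problems*, SIAM J. Optim., 22 (2012), pp. 914–935.

[13] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[14] Y. Nesterov, *Modified Gauss–Newton scheme with worst case guarantees for global performance*, Optim. Methods Softw., 22 (2007), pp. 469–483.

[15] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, 1970.

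[16] T. Pennanen, *Local convergence of the proximal point algorithm and multiplier methods without monotonicity*, Math. Oper. Res., 27 (2002), pp. 170–191.

[17] B. Polyak and A. Tremba, *New versions of Newton method: Step-size choice, convergence domain and under-determined equations*, Optim. Methods Softw., 35 (2020), pp. 1272–1303.

[18] S. M. Robinson, *Strongly regular generalized equations*, Math. Oper. Res., 5 (1980), pp. 43–62.

[19] A. Vyas and B. Bullins, *Beyond first-order methods for non-convex non-concave min-max optimization*, preprint, 2023.

[20] H. Zhang, W. Wu, C. Zhang, C. Fang, H. Li, and Z. Lin, *Matching higher-order oracle complexity for smooth monotone variational inequalities*, arXiv:2609.13462, 2026.

[21] X. Zhang, L. Chen, L. Pan, C. Liu, J. Yang, and J. Zhang, *Optimal high-order methods for solving monotone variational inequalities*, arXiv:2609.23557, 2026.
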